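# Entropy Bounds for Resource-Constrained Systems and an Exact Fano Inequality for Successive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system activates the $M$ most probable of $N>M$ objects and then receives $k\le M$ requests. It errs if some request is for an inactive object. Lam, Geng and Li bounded the error probability in terms of the entropy of the unordered requests. We determine its exact range for one request and for $k$ independent requests. For one request with side information, we give the exact upper bound. For $k$ requests drawn successively without replacement, we determine the least error probability for all $N$, $M$, $k$ and every entropy. When $k\ge2$ and $N-M\ge2$, this strictly improves the list version of Fano's inequality throughout its nontrivial range. The earlier upper bound fails for such requests. We replace it by one that is sharp once $N$ is large enough in terms of $M$, $k$ and the entropy.

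## I. Introduction

A cache must be filled before pages are requested, and channels must be assigned before their quality is observed. In such systems even the best allocation sometimes fails, and how often depends on how well the demand can be predicted. Bounds in terms of entropy describe this dependence without reference to a particular algorithm.

Following work of Pandurangan and Upfal on prefetching [2], Lam, Geng and Li [1] bounded the error probability of the optimal strategy from both sides. Their Theorem 3 treats one request. Their Theorem 5 treats $k$ requests by regarding each possible collection of requests as a single object. The first theorem loses accuracy through several relaxations. The second also discards the way the collections are generated.

For one request, the exact lower bound is the list version of Fano's inequality [3], which has been extended to other information measures in [4], [5]. The exact upper bound for $M=1$ is due to Kovalevsky [6], Tebbe and Dwyer [7], and Feder and Merhav [8]. Its Rényi version appears in [4]. For sampling without replacement, the closest results are Yu's majorization inequalities [9], which concern inclusion probabilities rather than the law of the sample. Also related are comparisons of exponential order statistics [10]–[12]. The recent entropy bounds for caching in [13] concern competitive ratios rather than error probabilities.

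This paper improves both theorems of [1]. Its contributions are:

1. for one request, an explicit exact upper bound for every $M$, both without and with side information (Theorems 2 and 3);
2. for $k$ requests drawn successively without replacement, the exact lower bound for all parameters (Theorems 1 and 4), which is the main technical result;
3. for the same model, a counterexample to the upper bound of [1], a replacement that is sharp for sufficiently large $N$, and a further bound for finite $N$ (Theorems 5 and 6);
4. for $k$ independent requests, the exact range of the error probability (Theorem 7).

For requests without replacement, we do not determine the largest error probability for every finite $N$.

Section II sets up the model. Section III solves the entropy optimization problems, and Section IV converts the solutions into performance bounds. Section V gives examples and Section VI concludes. Proofs are in the Appendix.

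## II. System Model

Fix $1\le k\le M<N$ and write $[n]=\{1,\dots,n\}$. The objects have a distribution $P=[p(1),\dots,p(N)]$ with $p(1)\ge\dots\ge p(N)$. As in [1], the request $S$ is generated in one of two ways.

- In the *unique case*, $k$ distinct objects are drawn one after another, each with probability proportional to $p(i)$ among those not yet drawn. This is called successive sampling, and $S$ is the resulting set. We assume $p(k)>0$.
- In the *repeated case*, $S$ is the multiset of $k$ independent draws from $P$.

**Definition 1 (Merit and error probabilities).** A strategy activates a set $B$ of $M$ objects. The merit probability $\psi(k)$ is the maximum over $B$ of the probability that all elements of $S$ lie in $B$. The error probability is $\pi(k)=1-\psi(k)$.

**Definition 2 (Uncertainty).** The uncertainty is the Shannon entropy $H'=H(S)$. For $k=1$ the two cases coincide, and we write $H$ and $\pi$.

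**Definition 3 (Side information).** With side information, the law of $S$ and the ordering of the objects may depend on a finite-valued observation $Y$, which is seen before $B$ is chosen. Then $\pi(k)$ is averaged over $Y$, and $H'=H(S\mid Y)$.

There is no side information unless it is mentioned. We state bounds for $\pi(k)$; those for $\psi(k)$ follow by subtraction.

## III. Optimum Entropies

### A. Preliminaries

Logarithms are to base 2, $h$ is the binary entropy function, and $u_n$ is the uniform distribution on $[n]$. Put
$$D=N-M,\qquad L=M-k+1,\qquad N'=\binom Nk,\qquad M'=\binom Mk .$$
The *tail mass* of $P$ is $\sum_{i>M}p(i)$, which lies in $[0,1-M/N]$.

One distribution *majorizes* another if, for every $m$, the sum of its $m$ largest entries is at least the corresponding sum for the other. A symmetric, strictly concave function is then smaller at the first distribution, unless the two are rearrangements of each other.

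We use the standard decomposition into uniform distributions (compare [8], [14]):
$$P=\sum_{n=1}^N w_nu_n,\qquad w_n=n\,(p(n)-p(n+1))\ge0,\quad p(N+1)=0. \tag{1}$$

Call a law on the $k$-subsets of $[N]$ *ranked* if replacing an element of a set by a smaller element outside the set never lowers its probability. Definitions 1–3 apply to any such law.

**Lemma 1.** In the unique case the law of $S$ is ranked. For every ranked law, $B=[M]$ is optimal and $\psi(k)\ge M'/N'$.

Let $F_k(P)$ be the entropy of $S$ in the repeated case, so that $F_1(P)=H(P)$. The next fact is due to Shepp and Olkin [15]; we include a short proof.

**Lemma 2.** $F_k$ is continuous, symmetric and strictly concave.

### B. Maximum Entropy

Let $P_{\max}(x)$ have $M$ entries $(1-x)/M$ followed by $D$ entries $x/D$.

**Lemma 3.** The maximum of $F_k$ at tail mass $x$ is $\overline F_k(x)=F_k(P_{\max}(x))$. It is continuous and strictly increasing on $[0,1-M/N]$.

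The unique case is harder, because equalizing the first $M$ probabilities changes the merit probability. We therefore compare distributions of equal merit probability instead of equal tail mass.

For $0\le\rho\le1$, let $S_\rho$ be the successive sample in which the objects of $[M]$ have weight $1$ and the others have weight $\rho$. Its merit probability is
$$\Psi(\rho)=\prod_{i=0}^{k-1}\frac{M-i}{M-i+D\rho}, \tag{2}$$
which decreases strictly from $1$ to $M'/N'$. By Lemma 1, every $P$ has exactly one $\rho$ with $\Psi(\rho)=\psi(k)$.

Let $J=|S\setminus[M]|$ and $J_\rho=|S_\rho\setminus[M]|$. The law of $J_\rho$ is Wallenius' distribution [16]. For $\rho>0$, a given set with $j$ elements outside $[M]$ has probability
$$q_j(\rho)=\int_0^\infty d_je^{-d_jt}(1-e^{-t})^{k-j}(1-e^{-\rho t})^j\,dt,\qquad d_j=M-k+j+(D-j)\rho .$$
The entropy of $S_\rho$ is therefore
$$W(\rho)=-\sum_{j=0}^{\min(k,D)}\binom M{k-j}\binom Dj\,q_j(\rho)\log q_j(\rho),\qquad W(0)=\log M'. \tag{3}$$

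**Lemma 4.** In the unique case, if $\Psi(\rho)=\psi(k)$, then $\Pr\{J<j\}\ge\Pr\{J_\rho<j\}$ for every $j$.

Thus, given the probability that no request is missed, two-level weights make the number of missed requests stochastically largest.

**Theorem 1.** In the unique case, if $\Psi(\rho)=\psi(k)$, then the law of $S$ majorizes the law of $S_\rho$. In particular,
$$H'\le W(\rho).$$
The function $W$ is continuous and increases strictly from $\log M'$ to $\log N'$.

By majorization, $S_\rho$ also maximizes every Rényi entropy of positive order at the given merit probability.

### C. Minimum Entropy

We need two kinds of distributions of tail mass $x$, both padded with zeros.

- $R(x)$ has as many entries $(1-x)/M$ as possible, followed by the remainder.
- $Q_n(x)=[1-(n-1)t,\,t,\dots,t]$ has $n-1$ entries $t=x/(n-M)$. It is defined for $M<n\le N$ with $x\le1-M/n$.

For $k=1$, these are the candidates found in [1, Sec. III-C].

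**Lemma 5.** The minimum of $F_k$ at tail mass $x$ is
$$\underline F_k(x)=\min\Big\{F_k(R(x)),\ \min_nF_k(Q_n(x))\Big\}.$$
On $[0,1-M/N]$ it is continuous and increases strictly from $0$ to $F_k(u_N)$.

In the unique case, the $M'$ subsets of $[M]$ need not be the $M'$ most probable sets. The following weaker statement does hold.

**Lemma 6.** For a ranked law, $\psi(k)$ is at least the total probability of the $L$ most probable sets.

To use the value of $N$, order the $k$-subsets of $[N]$ lexicographically: $A$ precedes $A'$ if the least element of their symmetric difference lies in $A$. Let $\iota(s)$ be the number of subsets of $[M]$ among the first $s$ sets.

**Lemma 7.** Suppose a family of $s$ $k$-subsets of $[N]$ is closed under replacing an element by a smaller one outside the set. Then at least $\iota(s)$ of its members are subsets of $[M]$.

## IV. Performance Analysis

### A. Evaluating One Object ($k=1$)

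Let $\phi_n(e)=h(e)+e\log(n-1)$ on $[0,1-1/n]$. Let $\sigma(H)$ be the unique $\sigma\in(0,1]$ for which $[\sigma,\dots,\sigma,1-\lfloor1/\sigma\rfloor\sigma]$ has entropy $H$. Define
$$U_{N,M}(H)=\max\Big\{1-M\sigma(H),\ \max_{M<n\le N,\ \log n\ge H}\ \frac{n-M}{n-1}\,\phi_n^{-1}(H)\Big\}. \tag{4}$$

**Theorem 2.** For $0\le H\le\log N$, the possible values of $\pi$ form the interval $[x_-,U_{N,M}(H)]$. Here $x_-=0$ if $H\le\log M$. Otherwise $x_-$ is the root in $[0,1-M/N]$ of
$$h(x)+(1-x)\log M+x\log(N-M)=H. \tag{5}$$

The lower endpoint is the known list Fano bound [3], [4]. The upper endpoint removes all the slack from the upper bound of [1, Theorem 3].

Write $U_M(H)$ for (4) without the restriction $n\le N$. Since $\phi_n^{-1}(H)\le H/\log(n-1)\to0$, the maximum is still attained. Hence $U_{N,M}(H)=U_M(H)$ for all sufficiently large $N$.

Next, let $n^*$ minimize $n\log n/(n-M)$ over $M<n\le N$. Let $V$ be the piecewise linear function through $(0,0)$ and the points $(\log n,\,1-M/n)$ for $n^*\le n\le N$. Put
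$$c_M=\min_{n>M}\frac{n\log n}{n-M}.$$

**Theorem 3.** With side information, the largest value of $\pi$ at uncertainty $H\in[0,\log N]$ is $V(H)$. Consequently
$$\pi\le H/c_M,$$
and no larger constant is valid for all $N$. As $M\to\infty$, $c_M=\log M+\log\log M+O(1)$.

For $M=1$ this is the bound of [6]–[8], with $c_1=2$. For large $M$ it improves the elementary estimate $\pi\le H/\log(M+1)$, which follows from $p(i)\le1/i$.

### B. Evaluating Multiple Objects ($1\le k\le M$)

#### 1) The unique case

**Theorem 4.** In the unique case, the least value of $\pi(k)$ at uncertainty $H'$ is $0$ if $0\le H'\le\log M'$. For $\log M'\le H'\le\log N'$, it is
$$1-\prod_{i=0}^{k-1}\frac{M-i}{M-i+(N-M)\,W^{-1}(H')}. \tag{6}$$
If $k\ge2$, $N-M\ge2$ and $\log M'<H'<\log N'$, this is strictly larger than the list Fano bound, which is (5) with $N',M',H'$ in place of $N,M,H$.

The upper bound of [1, Theorem 5] treats the subsets of $[M]$ as the most probable sets, and it can fail. Take $N=17$, $M=3$, $k=2$ and weights $[a,1,\dots,1]$ with $a\to\infty$. Then $H'\to4$ and $\pi(2)\to7/8$, and the parameter $y'$ of [1] equals $112$ for large $a$. The claimed upper bound tends to
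$$\max\Big\{\max_{22\le j\le133}\frac{4j}{(j+2)\log(136j/133)},\ 1-\frac1{2\log3}\Big\}<0.82<\frac78 .$$
For large $N$, the worst case is governed by $L=M-k+1$ rather than by $\binom Mk$.

**Theorem 5.** In the unique case,
$$\pi(k)\le U_{L}(H'). \tag{7}$$
For fixed $M$, $k$, $H'$ and all sufficiently large $N$, the pair $(H',U_L(H'))$ is a limit of attainable pairs of uncertainty and error probability.

With side information, $\pi(k)\le H'/c_L$. This constant is optimal whenever $N\ge k-1+n$ for an $n$ attaining the minimum that defines $c_L$.

For finite $N$, let $\Theta$ be the least concave function on $[0,\log N']$ such that $\Theta(\log s)\ge1-\iota(s)/s$ for $1\le s\le N'$.

**Theorem 6.** With or without side information, ranked laws satisfy $\pi(k)\le\Theta(H')$. In particular, this holds in the unique case. For every $H'\in[0,\log N']$, equality is attained by ranked laws with side information.

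The laws attaining equality in Theorem 6 need not arise from successive sampling.

#### 2) The repeated case

**Theorem 7.** In the repeated case, for $0\le H'\le F_k(u_N)$, the possible values of $\pi(k)$ form the interval
$$\big[\,1-(1-x_-)^k,\ \ 1-(1-x_+)^k\,\big].$$
Here $x_+=\underline F_k^{-1}(H')$. Also $x_-=0$ if $H'\le F_k(u_M)$, and $x_-=\overline F_k^{-1}(H')$ otherwise.

## V. Applications

### A. Caching with One Request

Let a cache hold $M=6$ of $N=20$ pages, and let $H=1$ bit. The upper bound of [1] on the miss probability is about $0.613$. By Theorem 2 the true maximum is about $0.084$. If the one bit is a conditional entropy, Theorem 3 gives a maximum of about $0.162$.

### B. Caching with Several Distinct Requests

For the same cache, let a user request $k=2$ distinct pages, with $H'=W(0.1)\approx5.932$. The lower bound of [1] is about $0.289$, and the list Fano bound is about $0.317$. The exact value (6) is about $0.367$.

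The gap persists in large systems. Fix $k$ and $0<\theta<1$. Let $M,N\to\infty$ with $\log M=o(\log N)$, and let $H'=\theta k\log N$. The list Fano bound gives $\psi(k)\le1-\theta+o(1)$.

On the other hand, each draw of $S_\rho$ falls outside $[M]$ with conditional probability $\theta_0+o(1)$, where $\theta_0=D\rho/(M+D\rho)$. Also $W(\rho)=\mathbb E[J_\rho]\log N+o(\log N)$. Both estimates are uniform in $\rho$, so $W(\rho)=H'$ forces $\theta_0\to\theta$. The largest merit probability therefore tends to $(1-\theta)^k$, which is exponentially smaller in $k$ than the list Fano bound.

### C. Opportunistic Scheduling

The scheduling example of [1] is the unique case with $k=M$, so $L=1$. Theorem 5 gives $\psi(M)\ge1-H'/2$. The constant $2$ is optimal for every $N>M$, however many channels there are. Theorem 4 gives the exact best case.

## VI. Conclusion

We have found the exact range of the error probability for one request and for independent requests, and the exact upper bound for one request with side information. For successive sampling, two-level weights give the exact lower bound for all parameters. When $N$ is sufficiently large, the worst case is that of one request with $M-k+1$ active objects. The exact worst case for the remaining values of $N$ is open.

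## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

An ordered sample $(i_1,\dots,i_k)$ has probability
$$\prod_{m=1}^k\frac{p(i_m)}{1-\sum_{l<m}p(i_l)}.$$
Replacing an object by one at least as probable does not lower any numerator or raise any denominator. Summing over orders shows that the law is ranked. The increase is strict if all weights are positive and the new object is strictly more probable.

If $B\ne[M]$, exchange an element of $B$ for a smaller element outside $B$. This maps the $k$-subsets of $B$ bijectively to those of the new set without lowering their probabilities. Hence $[M]$ is optimal. A uniformly random $B$ contains $S$ with probability $M'/N'$, so $\psi(k)\ge M'/N'$. ∎

### B. Proof of Lemma 2

In nats, $F_k(P)=\sum_if(p(i))-\ln k!$, where $f(x)=-kx\ln x+\mathbb E\ln Z!$ and $Z\sim\mathrm{Bin}(k,x)$. The case $k=1$ is clear. For $k\ge2$ and $0<x<1$, let $Z'\sim\mathrm{Bin}(k-2,x)$. Then
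$$f''(x)=-\frac kx+k(k-1)\,\mathbb E\ln\frac{Z'+2}{Z'+1}\le-\frac kx+k(k-1)\,\mathbb E\frac1{Z'+1}=-\frac{k(1-x)^{k-1}}x<0 .$$
∎

### C. Proof of Lemma 3

Averaging $P$ over the permutations that preserve $[M]$ gives $P_{\max}(x)$. By Lemma 2, this does not lower $F_k$. The function $\overline F_k$ is continuous and strictly concave, with its maximum at $x=1-M/N$. It is therefore strictly increasing. ∎

### D. Proof of Lemma 4

If $p(M+1)=0$, then $J=0$ and there is nothing to prove. Assume $p(M+1)>0$. It suffices to treat $2\le j\le\min(k,D)$.

Give object $i$ an independent exponential clock of rate $p(i)$. By memorylessness, the first $k$ clocks to ring form a successive sample. This remains true for rates that do not sum to one. Call the clocks in $[M]$ *inner* and the others *outer*. Then $J<j$ exactly when the $(k-j+1)$th inner ring precedes the $j$th outer ring.

*Step 1: equalizing the outer rates.* This step is the comparison of Pledger and Proschan [10]. Replace two outer rates $x,y$ by their mean. The probability that at least one of the two clocks has rung by time $t$ is unchanged. The probability $(1-e^{-xt})(1-e^{-yt})$ that both have rung does not decrease.

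Conditioning on the other clocks, we see that $\Pr\{J<1\}$ is unchanged and $\Pr\{J<j\}$ does not increase. Repeatedly average the largest and smallest outer rates, and pass to the limit. We may thus assume that all outer rates equal $\mu$, where $0<\mu\le p(M)$.

*Step 2: derivatives in the inner rates.* Let $\lambda_1,\dots,\lambda_M\ge\mu$ be arbitrary inner rates, and put $G_j(\lambda)=\Pr\{J<j\}$. This step also covers $j=1$. With $v(t)=e^{\mu t}-1$, the time of the $j$th outer ring has density
$$\kappa_je^{-D\mu t}v(t)^{j-1},\qquad \kappa_j=j\binom Dj\mu .$$
Let $K(t)$ count the inner rings up to time $t$. Then $G_j$ is the integral of this density against $\Pr\{K(t)\ge k-j+1\}$.

The derivative of the latter probability in $\lambda_a$ is $te^{-\lambda_at}$ times the probability that exactly $k-j$ of the other inner clocks have rung. Define
$$z_i(t)=\frac{e^{\lambda_it}-1}{v(t)},\qquad d\omega=t\,e^{-(D\mu+\sum_i\lambda_i)t}\,v(t)^{k-1}\,dt .$$
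Writing $e_i$ for the elementary symmetric polynomials, we obtain
$$\partial_aG_j=\kappa_j\int_0^\infty e_{k-j}\big((z_l)_{l\ne a}\big)\,d\omega . \tag{8}$$
These derivatives are positive. They are finite and continuous by dominated convergence, since $te^{-\lambda_at}$ is bounded.

*Step 3: comparing the extreme rates.* Let $\lambda_a$ be the largest inner rate and $\lambda_b$ the smallest, and suppose $\lambda_a>\lambda_b$. We show that for $j\ge2$,
$$\frac{\partial_aG_j}{\partial_aG_1}>\frac{\partial_bG_j}{\partial_bG_1}. \tag{9}$$
Comparing extreme rates is a device used in [11], and Newton's inequalities are applied to sampling in [9].

We use two facts.

(a) For $n$ positive variables, Newton's inequalities give $e_i^2>e_{i-1}e_{i+1}$ for $1\le i\le n$. It follows that $e_i/e_{i-1}$ is nondecreasing in each variable $z$. Indeed, it equals $(\epsilon_i+z\epsilon_{i-1})/(\epsilon_{i-1}+z\epsilon_{i-2})$, where the $\epsilon_l$ are the elementary symmetric polynomials in the other variables. The ratio is also homogeneous of degree one.

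(b) If $x\ge y>0$, then $(e^{xt}-1)/(e^{yt}-1)$ is nondecreasing in $t$. Its logarithmic derivative is $(\chi(xt)-\chi(yt))/t$, where $\chi(u)=u/(1-e^{-u})$ is increasing.

For $0\le i\le M-1$, set
$$\alpha_i=e_i\big((z_l)_{l\ne a}\big),\qquad \beta_i=e_i\big((z_l)_{l\ne b}\big),\qquad \gamma_i=e_i\big((z_l)_{l\ne a,b}\big),\qquad g_i=\beta_i/\alpha_i .$$
Then $g_0=1$. For $i\ge1$, with $\xi_i=\gamma_i/\gamma_{i-1}$,
$$g_i=\frac{\xi_i+z_a}{\xi_i+z_b}.$$
Put $r=k-1$ and $m=k-j$, so that $0\le m<r\le M-1$. We have three monotonicity properties.

(i) *$g_r>g_m$ for every $t>0$.* By (a), $\xi_i$ decreases strictly in $i$, down to $\xi_{M-1}=0$. Since $z_a>z_b$, the sequence $g_i$ increases strictly.

(ii) *$\alpha_r/\alpha_m$ is nondecreasing in $t$.* Each $z_l$ is nondecreasing by (b), because $\lambda_l\ge\mu$. The ratio is a product of the ratios in (a).

(iii) *$g_m$ is nondecreasing in $t$.* This is trivial for $m=0$. Otherwise $\xi_m>0$. By (b), each $z_l/z_a$ is nonincreasing and each $z_l/z_b$ is nondecreasing. By the monotonicity and homogeneity in (a), $\xi_m/z_a$ is nonincreasing and $\xi_m/z_b$ is nondecreasing. The claim follows from $g_m=(1+z_a/\xi_m)/(1+z_b/\xi_m)$.

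Therefore
$$\frac{\int\beta_r\,d\omega}{\int\alpha_r\,d\omega}>\frac{\int g_m\alpha_r\,d\omega}{\int\alpha_r\,d\omega}\ge\frac{\int g_m\alpha_m\,d\omega}{\int\alpha_m\,d\omega}=\frac{\int\beta_m\,d\omega}{\int\alpha_m\,d\omega}.$$
The first inequality is (i). The second holds because the nondecreasing functions $g_m$ and $\alpha_r/\alpha_m$ have nonnegative covariance under the probability measure proportional to $\alpha_m\,d\omega$. By (8), this proves (9).

*Step 4: equalizing the inner rates.* Minimize $G_j$ over the compact set
$$\{\lambda\in[p(M),p(1)]^M:\ G_1(\lambda)=\psi(k)\},$$
which contains the original inner rates. Suppose a minimizer has extreme rates $\lambda_a>\lambda_b$. By the implicit function theorem, we can slightly lower $\lambda_a$ and raise $\lambda_b$ while keeping $G_1$ fixed. This stays in the set. Per unit decrease of $\lambda_a$, it changes $G_j$ at the rate
$$-\partial_aG_j+\partial_bG_j\,\frac{\partial_aG_1}{\partial_bG_1},$$
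which is negative by (9). This contradicts minimality.

So the minimizer has all inner rates equal to some $\lambda_0\ge\mu$. The constraint reads $\Psi(\mu/\lambda_0)=\psi(k)$, which gives $\mu/\lambda_0=\rho$. The minimum is therefore $\Pr\{J_\rho<j\}$. ∎

### E. Proof of Theorem 1

Under the law of $S_\rho$, the probability of a set depends only on its number $j$ of elements outside $[M]$. By Lemma 1, it is nonincreasing in $j$. Let $n_j$ be the number of sets with at most $j$ such elements.

The $n_j$ largest probabilities of $S_\rho$ sum to $\Pr\{J_\rho\le j\}$. Those of $S$ sum to at least $\Pr\{J\le j\}$, which is no smaller by Lemma 4. Between consecutive points of $0,n_0,n_1,\dots$, the sum of the $s$ largest probabilities is linear in $s$ for $S_\rho$ and concave in $s$ for $S$. This proves majorization, and hence $H'\le W(\rho)$.

Now let $\rho<\rho'$. Speeding up the outer clocks shows that $\Pr\{J_\rho\le j\}\ge\Pr\{J_{\rho'}\le j\}$. The same argument then shows that the law of $S_\rho$ majorizes that of $S_{\rho'}$. Their largest entries, $\Psi(\rho)/M'$ and $\Psi(\rho')/M'$, differ. Hence $W(\rho)<W(\rho')$. Continuity follows from the product formula in Appendix A, and $S_1$ is uniform on $N'$ sets. ∎

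### F. Proof of Lemma 5

For $x=0$ the minimum is attained at $Q_n(0)=u_1$. Let $x>0$. In (1), the constraints are
$$w_n\ge0,\qquad \sum_nw_n=1,\qquad \sum_{n>M}w_n(1-M/n)=x .$$
A concave function attains its minimum at a vertex of this polytope, where at most two $w_n$ are nonzero.

If all indices used are at least $M$, the largest entry of $P$ is $(1-x)/M$, so $R(x)$ majorizes $P$. Otherwise $P=(1-w)u_m+wu_n$ with $m<M<n$. This is majorized by $(1-w)u_1+wu_n=Q_n(x)$. The formula follows from Lemma 2.

Let $P$ be a minimizer at $x$. For $x'<x$, a mixture of $P$ and $u_1$ has tail mass $x'$. It majorizes $P$ and is not a rearrangement of it, so $\underline F_k(x')<\underline F_k(x)$.

Mixing $P$ with a small amount of $u_1$ or $u_N$ reaches every nearby tail mass, which gives upper semicontinuity. Compactness gives lower semicontinuity. Finally, only $u_N$ has tail mass $1-M/N$. ∎

### G. Proof of Lemma 6

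Let $A=\{a_1<\dots<a_k\}$ with $a_k>M$, and let $k\le i\le M$. Lower $a_1,\dots,a_{k-1},a_k$ in turn to $1,\dots,k-1,i$. No step lowers the probability. Thus each of the $L$ sets $[k-1]\cup\{i\}$ is at least as probable as every set not contained in $[M]$. The $L$ most probable sets can therefore be chosen inside $[M]$. ∎

### H. Proof of Lemma 7

We use the Kruskal–Katona theorem [17], [18] in the following form. Let $r\le k$. Among families of a given number of $r$-subsets of $[M]$, the initial lexicographic segment minimizes the number of $k$-subsets of $[M]$ that contain a member. For that segment, these $k$-subsets again form an initial segment.

Let the family $\mathcal F$ have $m$ members inside $[M]$. We may assume $m<M'$. Let $Z$ be the $(m+1)$th $k$-subset of $[M]$. An *extension* of $T\subseteq[M]$ is a $k$-subset of $[M]$ containing $T$.

For $1\le i\le k$, let $\mathcal T_i$ consist of the $(k-i)$-subsets of $[M]$ whose extensions all lie in $\mathcal F$. Let $\mathcal T_i^*$ consist of those whose extensions all precede $Z$. The members of $\mathcal T_i$ have at most $m$ extensions in total, so Kruskal–Katona gives $|\mathcal T_i|\le|\mathcal T_i^*|$.

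If $A\in\mathcal F$ has $i\ge1$ elements outside $[M]$, the closure property gives $A\cap[M]\in\mathcal T_i$. Hence
$$s\le m+\sum_{i=1}^k\binom Di|\mathcal T_i^*|. \tag{10}$$

We claim that every $k$-set $A$ with $T=A\cap[M]\in\mathcal T_i^*$ precedes $Z$. Otherwise there is $x\in Z\setminus T$ such that $T$ and $Z$ agree below $x$. If $Z\supseteq\{x,\dots,M\}$, then $Z$ is an extension of $T$. If not, $T$ can be extended using only elements larger than $x$, and this extension comes after $Z$. Both cases contradict $T\in\mathcal T_i^*$.

By (10), at least $s$ sets precede $Z$. Only $m$ of the sets preceding $Z$ lie in $[M]$, so $\iota(s)\le m$. ∎

### I. Proofs of Theorems 2 and 7

In the repeated case, $B=[M]$ is optimal and $\pi(k)=1-(1-x)^k$, where $x$ is the tail mass. The ordered distributions of tail mass $x$ form a convex set. On it, $F_k$ takes exactly the values in $[\underline F_k(x),\overline F_k(x)]$. Inverting the monotone functions of Lemmas 3 and 5 proves Theorem 7.

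For $k=1$, $\overline F_1(x)$ is the left side of (5). Every nonnegative term of (4) is the tail mass of a distribution $R(x)$ or $Q_n(x)$ of entropy $H$. Thus $U_{N,M}(H)\le x_+$. Conversely, by Lemma 5, one of $R(x_+)$ and the $Q_n(x_+)$ has entropy $H$. So $x_+$ is one of the terms of (4). ∎

### J. Proof of Theorem 3

By the choice of $n^*$, all points $(\log n,\max\{0,1-M/n\})$ with $1\le n\le N$ lie on or below the line containing the first segment of $V$. In particular, the second slope of $V$, if there is one, is at most the first. The later slopes decrease because $1-M2^{-y}$ is concave in $y$. So $V$ is increasing and concave, and it lies on or above all these points.

By (1) and the concavity of entropy,
$$\pi\le\sum_nw_nV(\log n)\le V\Big(\sum_nw_n\log n\Big)\le V(H(P)). \tag{11}$$
Jensen's inequality extends this to side information. Each vertex of $V$ comes from a uniform distribution, so a binary $Y$ attains every point of the graph.

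The first slope of $V$ is at most $1/c_M$, so $\pi\le H/c_M$. Equality holds for $u_n$ when $n$ attains $c_M$.

Finally, let $M\ge2$ and $y=n/M>1$. Then
$$\frac{n\log n}{n-M}\ge\Big(1+\frac1y\Big)\log n\ge\log M+\log y+\frac{\log M}y\ge\log M+\log\log M,$$
where the last step uses $z\ge\log z$ with $z=(\log M)/y$. For large $M$, the choice $n=\lceil M\log M\rceil$ matches this bound up to $O(1)$. ∎

### K. Proof of Theorem 4

Along the segment from $u_k$ to $u_M$, we have $\pi(k)=0$, and $H'$ passes continuously from $0$ to $\log M'$.

For larger $H'$, choose $\rho$ with $\Psi(\rho)=\psi(k)$. Theorem 1 gives $\rho\ge W^{-1}(H')$, so $\psi(k)\le\Psi(W^{-1}(H'))$. Equality holds for the two-level weights with parameter $W^{-1}(H')$.

Under the additional hypotheses, this parameter lies in $(0,1)$, and $q_1>q_2$ by Appendix A. The extremal law is then not uniform on the sets not contained in $[M]$. With $x$ equal to (6), it follows that
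$$H'<h(x)+(1-x)\log M'+x\log(N'-M').$$
The right side increases on $[0,1-M'/N']$, so $x$ exceeds the list Fano bound. ∎

### L. Proof of Theorem 5

By Lemmas 1 and 6, $\pi(k)$ is at most the mass outside the $L$ most probable values of $S$. Apply Theorem 2 to the law of $S$, with $N'$ objects of which $L$ are active. This gives $\pi(k)\le U_{N',L}(H')\le U_L(H')$. Applying Lemma 6 for each value of $Y$, and then Theorem 3, gives $\pi(k)\le H'/c_L$.

For sharpness, let $Q$ be an ordered distribution on $N-k+1$ points. Give the first $k-1$ objects weight $a\ge1$, and give the others the weights $Q$. As $a\to\infty$, the first $k-1$ draws form $[k-1]$ with probability tending to one, and the last draw then has law $Q$. Thus the uncertainty tends to $H(Q)$, and $\pi(k)$ tends to the mass of $Q$ outside its $L$ largest entries.

For large $N$, choose $Q$ to attain $U_{N-k+1,L}(H')=U_L(H')$. For the linear bound, choose $Q=u_n$ with $n$ attaining $c_L$. ∎

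### M. Proof of Theorem 6

The uniform law on the first $s$ sets in lexicographic order is ranked. It has entropy $\log s$ and error probability $1-\iota(s)/s$. By Lemma 1, this error probability is largest at $s=N'$, so $\Theta$ is nondecreasing. A binary $Y$ selecting between two such laws attains any point of the graph of $\Theta$.

Given any ranked law, sort the sets by decreasing probability and break ties lexicographically. For every $s$, the first $s$ sets satisfy the hypothesis of Lemma 7. Applying (1) to this sorted law gives, as in (11),
$$\pi(k)\le\sum_sw_s\Big(1-\frac{\iota(s)}s\Big)\le\Theta\Big(\sum_sw_s\log s\Big)\le\Theta(H').$$
Jensen's inequality extends this to side information. ∎
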